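\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,indentfirst,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}

\title{Cancelling ridge functions: A $\log\log n$ width threshold for one-layer Gaussian process networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-layer Gaussian process network (GNet) with $d$ half-integer Mat\'ern-$\nu$ neurons attains the oracle rate $n^{-2s/(2s+1)}$ for sums of $d$ ridge functions when each summand has a bounded Sobolev norm of order $s\in[\nu,\nu+1/2]$. We show that this fails when the bound is placed on the sum, so that nearly parallel summands may cancel. Suppose that $\nu\le s<\nu+1/2$ and $d>\nu+3/2-s/2$, which includes every $d\ge3$ when $\nu\le5/2$. For sums that are smooth on a ball containing the input cube, order $\log\log n$ neurons are necessary and sufficient for the oracle rate to be minimax. At any sufficiently large fixed width $D$, the exponent falls short by $e^{-\Theta(D)}$. With exactly $d>2+1/\nu$ neurons, the risk is at least of order $n^{-2/d}$ for an analytic function in the closure of the network's own function class. The lower bounds hold for fixed, explicit targets and for every data-dependent choice of parameters in the space used by the existing GNet theory.
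\end{abstract}

\section{Introduction}

Learning the activation functions allows a network to describe complicated functions with few neurons. Gu \cite{gu} makes this idea computationally practical in the Gaussian process network (GNet), whose activations are independent Gaussian processes (GPs). A small network is useful, however, only if it can learn the functions that it describes. If $d$ neurons approximate a smooth function arbitrarily well, how many neurons does the posterior mean need to estimate it at the optimal rate? We show that no fixed number need suffice, and we determine the order of the required growth.

A one-layer GNet is a sum of ridge functions $g_j(w_j^Tx)$, as in projection pursuit regression \cite{friedman}. GP versions of this model were developed in \cite{gilboa,delbridge,chentuo}. Classical one-dimensional convergence rates for projection pursuit impose smoothness on each profile $g_j$ \cite{chen,gyorfi}. The closest result to ours, Theorem 4.2 of \cite{gu}, does the same: a bound on $\sum_j\|g_j\|_{H^s}^2$ gives the oracle rate $n^{-2s/(2s+1)}$ with one neuron per summand. The function class in Section 4.1 of \cite{gu} has no such bound, and it contains smooth functions made of large, nearly parallel summands that cancel. Diverging components of this kind are familiar for tensors \cite{desilva} and for neural networks of fixed size \cite{petersen}. We quantify their statistical cost for GNets.

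Several other limitations of GP predictors are known. Kernel ridge regression with a fixed kernel saturates when the target is much smoother than the kernel \cite{li}. For any given GP prior, some compositional function is learned at a suboptimal rate \cite{giordano}. These results do not settle the question for GNets, because the kernel is learned and can be adapted to the target. Our lower bounds allow the kernel to be chosen after both the target and the data are known, and they apply at the smoothness levels for which \cite{gu} proves optimal rates.

Our first contribution is a pair of lower bounds for Mat\'ern-$\nu$ neurons over the parameter space of \cite{gu}. For $d>2+1/\nu$, a network with $d$ neurons cannot estimate a multiple of $x_2^{d-1}\cos x_1$ faster than $n^{-2/d}$, although it approximates this function arbitrarily well. For $\nu\le s\le\nu+1/2$ and $d>\nu+3/2-s/2$, we construct one $s$-smooth limit of $d$-term ridge sums on which $D$ neurons lose a factor $n^{\exp(-C_1D)}$, for all $D$ up to a multiple of $\log\log n$.

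Our second contribution is an upper bound of the same form. For $\nu\le s<\nu+1/2$ and all sufficiently large $D$, the oracle risk loses at most a factor of order $n^{\exp(-c_2D)}$. This holds uniformly over $d$-term ridge sums with bounded Sobolev norm on a ball containing the cube, with no condition on the directions or on the sizes of the profiles. Order $\log\log n$ neurons are therefore necessary and sufficient in the common range of the two results.

Section \ref{sec:model} recalls the model, Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} lists the cases that remain open. The proofs are in the Supplementary Material that follows.

\section{One-layer Gaussian process networks}
\label{sec:model}

We use the setting of Section 4.2 of \cite{gu} throughout, writing $n$ for the size of the model-building sample and $D$ for the number of neurons. Fix $p\ge2$, let $\X=[-1,1]^p$, and observe
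\[
Y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\ldots,n.
\]
The inputs are independent draws from a distribution $P$ whose density on $\X$ lies between two positive constants. The errors are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, independent of the inputs. We assume $\|f_0\|_{\infty,\X}\le f_{0,max}$ and write $\|\cdot\|_P$ for the norm of $L_2(P)$.

Let $c_\beta$ be the Mat\'ern correlation function with smoothness $\nu=q-1/2$, $q\in\mathbb N^+$, and inverse range $\beta$:
\begin{equation}
c_\beta(t)=\int_\R e^{\mathrm i\xi t}S_\beta(\xi)\,d\xi,\qquad S_\beta(\xi)=C_\nu\beta^{2\nu}(2\nu\beta^2+\xi^2)^{-q}.
\label{equ:spectral}
\end{equation}
A parameter $\vartheta\in\Theta_D$ consists of unit vectors $w_1,\ldots,w_D$, inverse ranges $\beta_j\in[\beta_{\min},\beta_{\max}]$, weights $\tau_j\ge0$ summing to one, and $\lambda\in[C_\lambda/n,1]$. Here $0<\beta_{\min}<\beta_{\max}<\infty$ and $0<C_\lambda<1$ are fixed. Let $\mathbf R$ and $\mathbf r(x)$ be the Gram matrix and cross-kernel vector of $\sum_j\tau_jc_{\beta_j}(w_j^T(x-x'))$. The posterior mean is
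\begin{equation}
\tilde f_\vartheta(x)=\mathbf r(x)^T(\mathbf R+n\lambda\mathbf I_n)^{-1}\mathbf Y,
\label{equ:mean}
\end{equation}
and the estimator $\hat f_\vartheta$ truncates it to $[-f_{max},f_{max}]$ for a fixed $f_{max}>f_{0,max}$. Since weights may vanish, a wider network includes every narrower one.

We consider two risks,
\[
\mathcal R^{\rm PM}_{n,D}(f_0)=\inf_{\vartheta\in\Theta_D}\E\|\hat f_\vartheta-f_0\|_P^2,
\qquad
\mathcal R^{\min}_{n,D}(f_0)=\E\inf_{\vartheta\in\Theta_D}\|\hat f_\vartheta-f_0\|_P^2 .
\]
The first is the oracle risk of \cite{gu}. The second is at most the first. It is also at most the risk of $\hat f_{\hat\vartheta}$ for any rule $\hat\vartheta\in\Theta_D$, including validation, maximum marginal likelihood and minibatch training. We prove lower bounds for $\mathcal R^{\min}$ and upper bounds for $\mathcal R^{\rm PM}$. Constants may depend on all fixed quantities, including a fixed target in the lower bounds, but never on $n$, $D$ or $\vartheta$.

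\section{Theoretical studies}
\label{sec:theory}

\subsection{Function classes with cancellation}

Fix an open ball $\B$ centered at the origin with radius larger than $\sqrt p$. Let $\overline{\mathcal G}_d$ be the closure in $L_2(\B)$ of the sums $\sum_{j=1}^dg_j(w_j^Tx)$ with continuous profiles and arbitrary unit directions. For a fixed $\delta_{\mathcal R}>0$, define
\[
\mathcal S^s_d=\bigl\{f\in\overline{\mathcal G}_d:\ \|f\|_{H^s(\B)}\le\delta_{\mathcal R},\ \|f\|_{\infty,\X}\le f_{0,max}\bigr\},
\qquad r_n=n^{-\frac{2s}{2s+1}} .
\]
Extending profiles to $\R$ shows that $\mathcal S_d^s$ contains the $d$-term ridge class of \cite{gu}, up to a constant factor in the radius. The class also contains the usual one-dimensional regression problem, so no estimator has worst-case risk of smaller order than $r_n$ on it \cite{stone,tsybakov}.

\begin{example}[Cancellation at every scale]
\label{example:target}
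For $d\ge2$ and a sufficiently small $c_*>0$, let
\begin{equation}
f_*(x)=c_*\,x_2^{d-1}\sum_{l=1}^\infty\frac{\cos(2^lx_1)}{l\,2^{ls}} .
\label{equ:target}
\end{equation}
The series converges uniformly and, since $\sum_ll^{-2}<\infty$, in $H^s(\B)$. If $G$ is smooth and $G^{(d-1)}=g$, then
\begin{equation}
\delta^{-(d-1)}\sum_{j=0}^{d-1}(-1)^{d-1-j}\binom{d-1}{j}G(x_1+j\delta x_2)\longrightarrow x_2^{d-1}g(x_1)\qquad(\delta\to0),
\label{equ:difference}
\end{equation}
uniformly on $\B$ together with all derivatives. Apply this to the partial sums in (\ref{equ:target}). It follows that $f_*$ is a limit of $d$-term ridge sums both uniformly and in $H^s(\B)$, and that $f_*\in\mathcal S_d^s$.
\end{example}

Mat\'ern kernel expansions are dense in the continuous functions on an interval. By (\ref{equ:difference}), every $x_2^{d-1}g(x_1)$ with continuous $g$ therefore belongs to the closed function class of a one-layer GNet with $d$ neurons, as defined in Section 4.1 of \cite{gu}.

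\subsection{Predictive risk bounds}

We first give the network exactly as many neurons as the target has ridge terms.

\begin{theorem}[Lower bound with one neuron per ridge term]
\label{theorem:matched}
Let $d>2+1/\nu$ and $f_0(x)=x_2^{d-1}g(x_1)$, where $g$ is continuous on $[-1,1]$, is not a polynomial, and satisfies $|g|\le f_{0,max}$. There is $c>0$ such that, for all sufficiently large $n$,
\[
\mathcal R^{\min}_{n,d}(f_0)\ge c\,n^{-2/d}.
\]
\end{theorem}

For the one-layer architecture used in the experiments of \cite{gu}, with ten neurons and $\nu=5/2$, a multiple of $x_2^9\cos x_1$ thus has risk at least of order $n^{-1/5}$. The rate under bounded $H^3$ profile norms is $n^{-6/7}$. When $d>2+p/s$, the lower bound is slower even than the rate $n^{-2s/(2s+p)}$, which uses no ridge structure.

Additional neurons reduce the loss, but no fixed number removes it.

\begin{theorem}[Lower bound with additional neurons]
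\label{theorem:lower}
Assume $\nu\le s\le q$ and
\begin{equation}
d>q+1-s/2 .
\label{equ:condition}
\end{equation}
There is $C_1>0$ such that, for all sufficiently large $n$ and all $1\le D\le(\log\log n)/(2C_1)$,
\[
\mathcal R^{\min}_{n,D}(f_*)\ge r_n\,n^{\exp(-C_1D)} .
\]
\end{theorem}

Condition (\ref{equ:condition}) holds for all $d\ge2$ when $\nu=1/2$, and for all $d\ge3$ when $\nu\in\{3/2,5/2\}$. Taking a closure is needed only to have one target for all $n$. For fixed $n$ and $D$, the risk is continuous in $f_0$ under the uniform norm. By Example \ref{example:target}, half of the same bound therefore holds for an exact sum of $d$ smooth ridge functions in $\mathcal S_d^s$.

The mechanism can be read from (\ref{equ:difference}). Put $N=n^{1/(2s+1)}$ and consider the component of $f_*$ with frequency $N/t$. Neurons at angles much larger than $t/N$ from the first axis barely respond to it. Neurons at much smaller angles can produce it only through large coefficients, which the independent priors penalize. Raising the prior variances enough to offset this penalty raises the variance of the estimator. The proof shows that some angle must lie between $t^\epsilon/N$ and $t^{4q}/N$, for a fixed $\epsilon>0$. There are of order $\log\log n$ disjoint intervals of this form.

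\begin{theorem}[Upper bound for arbitrary directions]
\label{theorem:upper}
Assume $\nu\le s<q$ and $d\ge2$. There are $D_0,c_2,C_2>0$ such that, for all sufficiently large $n$ and all $D\ge D_0$,
\[
\sup_{f_0\in\mathcal S_d^s}\mathcal R^{\rm PM}_{n,D}(f_0)\le C_2\,r_n\,n^{\exp(-c_2D)} .
\]
\end{theorem}

The construction surrounds the true directions by groups of boundedly many neurons. Each group has its own angular spacing and serves the frequencies $N/t$ with $t$ in an interval $[t_l,t_l^\varrho)$, where $\varrho>1$ is fixed. Doubly exponential grids play a similar role in batched bandit problems \cite{perchet}.

\begin{corollary}[The required width]
\label{corollary:width}
Assume $\nu\le s<q$ and (\ref{equ:condition}).
\begin{enumerate}
\item If some rule $\hat\vartheta\in\Theta_{D_n}$ has risk $O(r_n\log^an)$ at $f_*$ for a fixed $a\ge0$, then $D_n>(\log\log n)/(2C_1)$ for all sufficiently large $n$.
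\item If $D_n=\lceil(\log\log n)/c_2\rceil$, then the oracle risk is $O(r_n)$ uniformly over $\mathcal S_d^s$. So is the risk of $\hat f_{\hat\vartheta}$, when $\hat\vartheta$ minimizes the squared error over $\Theta_{D_n}$ on an independent validation sample of size $n_V\asymp n$.
\end{enumerate}
\end{corollary}

\section{Concluding remarks}
\label{sec:conclusion}

Under (\ref{equ:condition}), the fixed-width rate of GNets does not extend from bounded profiles to bounded sums. The obstacle lies in the prior. Indeed, by (\ref{equ:coefficients}) below, every member of $\mathcal S_d^s$ is within $CN^{-s}$ in $L_2$ of a sum of only $d$ ridge polynomials of degree at most $N$.

Several cases remain open. We do not know the required width when $2\le d\le q+1-s/2$, and the upper bound excludes $s=q$. The constants $C_1$ and $c_2$ are not matched, and the bounds are asymptotic, so they do not determine a width for a given sample size. The results do not cover parameters outside $\Theta_D$, multilayer GNets, or the cost of minimizing the validation loss.

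\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

Throughout, $n$ is sufficiently large, and the positive constants $c$ and $C$ may change from line to line.

\section{Estimates for the posterior mean}

For $\vartheta\in\Theta_D$, put
\[
a_j=\frac{\tau_j}{\lambda},\qquad A=\sum_ja_j=\frac1\lambda\in[1,n/C_\lambda],\qquad
\kappa(x,x')=\sum_ja_jc_{\beta_j}(w_j^T(x-x')).
\]
Conversely, any nonnegative $a_j$ with sum in this range are admissible. The reproducing kernel Hilbert space $\HH$ of $\kappa$ on $\X$ has norm
\begin{equation}
\|h\|_\HH^2=\min\Bigl\{\sum_{j:a_j>0}a_j^{-1}\|h_j\|_{\beta_j}^2:\ h(x)=\sum_{j:a_j>0}h_j(w_j^Tx)\text{ on }\X\Bigr\},
\label{equ:norm}
\end{equation}
where $\|\cdot\|_\beta$ is the norm associated with $c_\beta$ on $\R$. This norm dominates the uniform norm. By (\ref{equ:spectral}), it is equivalent to the $H^q(\R)$ norm, uniformly in $\beta\in[\beta_{\min},\beta_{\max}]$.

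Let $P_n$ denote the sample average, and write
\[
\kappa_x=\kappa(\cdot,x),\qquad \Gamma=P(\kappa_X\otimes\kappa_X),\qquad\Gamma_n=P_n(\kappa_X\otimes\kappa_X),\qquad z_x=(\Gamma+I)^{-1/2}\kappa_x .
\]
Then $\langle h,\Gamma h\rangle_\HH=\|h\|_P^2$ and $\tilde f_\vartheta=(\Gamma_n+I)^{-1}P_n(Y\kappa_X)$.

We use two Bernstein inequalities for i.i.d.\ variables $Z_i$; see \cite{minsker} and the appendix of \cite{fischer}. Each holds with probability at least $1-2e^{-t}$ for $t\ge1$, with an absolute constant $C$. If $Z_i$ lies in a separable Hilbert space and $\|Z_i\|\le M$, then
\begin{equation}
\|P_nZ-\E Z\|\le Ct\bigl\{M/n+(\E\|Z\|^2/n)^{1/2}\bigr\}.
\label{equ:bernstein_vector}
\end{equation}
If $Z_i$ is a self-adjoint Hilbert--Schmidt operator with operator norm at most $M$, and $\E Z_i^2\preceq V$ for a nonzero trace-class $V$, then in operator norm
\begin{equation}
\|P_nZ-\E Z\|\le C\bigl\{t\ell M/n+(t\ell\|V\|/n)^{1/2}\bigr\},\qquad\ell=\log(2e\tr V/\|V\|).
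\label{equ:bernstein_operator}
\end{equation}

\begin{lemma}
\label{lemma:kernel}
The following hold for every $D$ and every $\vartheta\in\Theta_D$.
\begin{enumerate}
\item[(a)] $\sup_x\|z_x\|_\HH^2\le Cn^{p/(p+1)}$.
\item[(b)] $\E\|z_X\|_\HH^2=\tr\{\Gamma(\Gamma+I)^{-1}\}\le C\sum_ja_j^{1/(2q)}$.
\item[(c)] $\|h\|_P^2\ge3\|h\|_\HH^2$ on a subspace of dimension at least $cA^{1/(2q)}/D-1$.
\item[(d)] The event $\mathcal E_\vartheta=\{\frac12(\Gamma+I)\preceq\Gamma_n+I\preceq\frac32(\Gamma+I)\}$ has probability at least $1-2e^{-\log^3n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $c_\beta$ is Lipschitz, $|h(x)-h(x')|^2\le CA|x-x'|\,\|h\|_\HH^2$. Average over $x'$ in a subcube of side $A^{-1/(p+1)}$ containing $x$. This gives $h(x)^2\le CA^{p/(p+1)}\langle h,(\Gamma+I)h\rangle_\HH$, which implies (a).

(b) Let $T_j$ be the integral operator of $c_{\beta_j}(w_j^T(x-x'))$ on $L_2(P)$. Then $T=\sum_ja_jT_j$ has the same nonzero eigenvalues as $\Gamma$. The density of $w_j^TX$ is at most $C$. Piecewise polynomials of degree below $q$ on $i$ equal intervals approximate the unit ball of $H^q(\R)$ within $Ci^{-q}$ in $L_2[-\sqrt p,\sqrt p]$. Hence the $i$th eigenvalue of $T_j$ is at most $Ci^{-2q}$. Since $(T+I)^{-1}\preceq(a_jT_j+I)^{-1}$,
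\[
\tr\{T(T+I)^{-1}\}\le\sum_j\tr\{a_jT_j(a_jT_j+I)^{-1}\}\le\sum_j\sum_{i\ge1}\min(1,Ca_ji^{-2q})\le C\sum_ja_j^{1/(2q)} .
\]

(c) Choose $j$ with $a_j\ge A/D$. As $\X$ contains the unit ball, the density of $w_j^TX$ is at least $c$ on $[-1/2,1/2]$. Place in this interval $m$ disjoint translates of a smooth bump rescaled to width $1/m$. On the span of the corresponding ridge functions, (\ref{equ:norm}) gives $\|h\|_\HH^2\le Cm^{2q}a_j^{-1}\|h\|_P^2$. Take $m=\lfloor ca_j^{1/(2q)}\rfloor$.

(d) Apply (\ref{equ:bernstein_operator}) to $Z=z_X\otimes z_X$, with $M=Cn^{p/(p+1)}$, $V=M\Gamma(\Gamma+I)^{-1}$ and $t=\log^3n$. We have $\tr\Gamma=A$ and $\|\Gamma\|\ge\iint\kappa\,dP\,dP\ge c$, so $\ell\le C\log n$. The right side of (\ref{equ:bernstein_operator}) is therefore below $1/2$.
\end{proof}

The next lemma follows the standard argument for kernel ridge regression \cite{fischer}.

\begin{lemma}
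\label{lemma:oracle}
Let $J(h)=\|h-f_0\|_P^2+\|h\|_\HH^2$. For every $D$ and $\vartheta\in\Theta_D$,
\[
\E\|\hat f_\vartheta-f_0\|_P^2\le C\Bigl\{\min_{h\in\HH}J(h)+n^{-1}\sum_ja_j^{1/(2q)}\Bigr\}.
\]
\end{lemma}

\begin{proof}
The minimizer $h_0$ satisfies $h_0=\E[(Y-h_0(X))\kappa_X]$. Thus
\[
\tilde f_\vartheta-h_0=(\Gamma_n+I)^{-1}(P_n-\E)[(Y-h_0(X))\kappa_X].
\]
On $\mathcal E_\vartheta$, its $L_2(P)$ norm is at most $2\|(P_n-\E)[(Y-h_0(X))z_X]\|_\HH$. The second moment of this bound is at most $4n^{-1}\{\sigma^2\E\|z_X\|_\HH^2+J(h_0)\sup_x\|z_x\|_\HH^2\}$. Truncation does not increase the error, and it bounds the loss by $4f_{max}^2$ outside $\mathcal E_\vartheta$. Now use Lemma \ref{lemma:kernel} and $\sum_ja_j^{1/(2q)}\ge1$.
\end{proof}

For the lower bounds, let $\bar f=(\Gamma_n+I)^{-1}P_n(f_0\kappa_X)$ be the mean of $\tilde f_\vartheta$ given the inputs, and let $b=f_0-\bar f$. The normal equation gives
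\begin{equation}
\bar f=P_n(b\,\kappa_X),\qquad \|\bar f\|_\HH^2=P_n(b\bar f)\le P_n(bf_0).
\label{equ:normal}
\end{equation}
Write $\|b\|_1=\int_\X|b|\,dx$ and
\[
\Delta=\inf_{\vartheta\in\Theta_D}\|\hat f_\vartheta-f_0\|_P+n^{-1/2}\log^2n .
\]
The following lemma accounts for the truncation, the random design and the data-dependent choice of parameters.

\begin{lemma}
\label{lemma:transfer}
Let $D\le\log n$. To each $\vartheta\in\Theta_D$ assign a nonrandom measurable function $v_\vartheta$ with $|v_\vartheta|\le1$. With probability at least $1-C/n$, there is $\vartheta\in\Theta_D$ whose $A$ and $b$ satisfy
\begin{align}
\|b\|_1+\Bigl(\frac{A^{1/(2q)}}{Dn}\Bigr)^{1/2}&\le C\Delta,\label{equ:transfer1}\\
|P_n(bv_\vartheta)|&\le C\Delta+C\Bigl(\frac{DA^{1/(2q)}}n\Bigr)^{1/2}\log^3n .\label{equ:transfer2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: the conditional risk.} Fix $\vartheta$ and condition on inputs in $\mathcal E_\vartheta$. For $\mathbf e\in\R^n$, the function $h=(\Gamma_n+I)^{-1}n^{-1}\sum_ie_i\kappa_{X_i}$ satisfies $P_nh^2+\|h\|_\HH^2=n^{-1}\sum_ie_ih(X_i)$. The Cauchy--Schwarz inequality then gives
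\begin{equation}
\|h\|_P^2+\|h\|_\HH^2\le2|\mathbf e|^2/n .
\label{equ:stability}
\end{equation}
In particular, $\|(\Gamma+I)^{1/2}\bar f\|_\HH\le C$ and $\|b\|_P\le C$.

The variable $Z=\tilde f_\vartheta(x)-f_0(x)$ is normal, with mean $-b(x)$ and variance
\[
V(x)=\frac{\sigma^2}n\langle\kappa_x,\Gamma_n(\Gamma_n+I)^{-2}\kappa_x\rangle_\HH\le\frac{\sigma^2A}n\le C .
\]
With probability at least $0.15$, we have $|Z|\ge|b(x)|+V(x)^{1/2}$. Also $|\hat f_\vartheta(x)-f_0(x)|\ge\min(|Z|,f_{max}-f_{0,max})$. Hence $F_\vartheta=\|\hat f_\vartheta-f_0\|_P$ satisfies
\[
\E_\varepsilon F_\vartheta^2\ge c\,(\rho^2+PV),\qquad\text{where }\rho^2=P\min(b^2,1).
\]
For the first term, $P|b|\le\rho+\|b\|_PP(|b|>1)^{1/2}\le C\rho$.

For the second, let $(\mu_i,h_i)$ be the nonzero eigenvalues and orthonormal eigenvectors of $\Gamma_n$. By Lemma \ref{lemma:kernel}(c) and the definition of $\mathcal E_\vartheta$, at least $cA^{1/(2q)}/D-1$ of them have $\mu_i\ge1$. For these, $\|h_i\|_P^2\ge(2\mu_i-1)/3\ge\mu_i/3$. Each thus contributes at least $1/12$ to the sum in
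\[
PV=\frac{\sigma^2}n\sum_i\frac{\mu_i}{(1+\mu_i)^2}\|h_i\|_P^2 .
\]
The left side of (\ref{equ:transfer1}) is therefore at most $C\{(\E_\varepsilon F_\vartheta^2)^{1/2}+n^{-1/2}\}$.

\emph{Step 2: concentration.} By (\ref{equ:stability}), $F_\vartheta$ is a $(2/n)^{1/2}$-Lipschitz function of the errors. The Gaussian Poincar\'e and concentration inequalities give
\[
(\E_\varepsilon F_\vartheta^2)^{1/2}\le F_\vartheta+Cn^{-1/2}\log^2n,
\]
except with probability $e^{-c\log^4n}$. Next,
\[
(P_n-P)(bv_\vartheta)=(P_n-P)(f_0v_\vartheta)-\bigl\langle(\Gamma+I)^{1/2}\bar f,\ (P_n-P)(v_\vartheta z_X)\bigr\rangle_\HH .
\]
Apply (\ref{equ:bernstein_vector}) unconditionally, with $t=\log^3n$, to the two sample averages on the right. By Lemma \ref{lemma:kernel}(a)--(b), on $\mathcal E_\vartheta$ the absolute value of this expression is at most the last term of (\ref{equ:transfer2}), except with probability $4e^{-\log^3n}$. Moreover, $|P(bv_\vartheta)|\le C\|b\|_1$. Thus, except with probability $Ce^{-\log^3n}$, both claims hold for this $\vartheta$ with $F_\vartheta+n^{-1/2}\log^2n$ in place of $\Delta$.

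\emph{Step 3: all parameters.} Take a net in $\Theta_D$ with coordinatewise mesh $n^{-5}$ and at most $e^{CD\log n}\le e^{C\log^2n}$ points. With probability at least $1-C/n$, Step 2 applies at every net point and $|\mathbf Y|\le n$. In (\ref{equ:mean}), we have $|\mathbf r(x)|\le\sqrt n$ and $\|(\mathbf R+n\lambda\mathbf I_n)^{-1}\|\le1/C_\lambda$. Moving to the nearest net point changes each kernel entry by at most $CDn^{-5}$. By the resolvent identity, it changes (\ref{equ:mean}) by at most $Cn^{3/2}|\mathbf Y|Dn^{-5}\le1/n$. The net point with the smallest $F_\vartheta$ therefore has the required properties.
\end{proof}

\section{Proof of Theorem \ref{theorem:matched}}

We first show that there is $c_0>0$ such that, for every $\vartheta\in\Theta_d$ and $h\in\HH$ with $\omega=\|h-f_0\|_1\le c_0$,
\begin{equation}
1\le C\omega^{d-1}A\|h\|_\HH^2 .
\label{equ:blowup}
\end{equation}
By Fubini's theorem, we can fix $x_3,\ldots,x_p$ so that the $L_1$ error on the remaining square is at most $\omega$. By (\ref{equ:norm}), on this square
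\[
h=\sum_{j=1}^dH_j(x_1\cos\phi_j+x_2\sin\phi_j),\qquad\sum_j\|H_j\|_\infty\le A^{1/2}\|h\|_\HH ,
\]
where we take $\phi_j=0$ for a constant term. As in \cite{diaconis}, $h$ is annihilated in the sense of distributions by
\[
\mathcal L=\prod_{j=1}^d(\cos\phi_j\,\partial_2-\sin\phi_j\,\partial_1)=\sum_{m=0}^d(-1)^me_m\,\partial_1^m\partial_2^{d-m}.
\]
On the other hand,
\[
\mathcal Lf_0=\sum_{m=1}^d(-1)^me_m\frac{(d-1)!}{(m-1)!}\,x_2^{m-1}g^{(m)}(x_1).
\]
Since $g$ is not a polynomial, the $d$ distributions $x_2^{m-1}g^{(m)}(x_1)$ on $(-1,1)^2$ are linearly independent. Pairing $\mathcal Lf_0=\mathcal L(f_0-h)$ with a fixed dual family of test functions gives $|e_m|\le C\omega$ for $1\le m\le d$.

A product of nonzero linear forms is nonzero, so $\max_{0\le m\le d}|e_m|\ge c$ by compactness. For small $c_0$, it follows that $|e_0|=\prod_j|\cos\phi_j|\ge c$. The ratios $e_m/e_0$ are the elementary symmetric functions of the real numbers $\theta_j=\tan\phi_j$. Therefore
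\[
\sum_j\theta_j^2=(e_1/e_0)^2-2e_2/e_0\le C\omega .
\]

Choose $\chi,\psi\in C_c^\infty(-1,1)$ with $\int g\chi\ne0$ and $\int\psi\ne0$, and let $u=\chi(x_1)\psi^{(d-1)}(x_2)$. Then $\int f_0u$ is a nonzero constant. On the $j$th term of $h$, the operator $\partial_2$ acts as $\theta_j\partial_1$. Integration by parts thus bounds the integral of that term against $u$ by $C|\theta_j|^{d-1}\|H_j\|_\infty$. Hence
\[
c\le C\omega+C\omega^{(d-1)/2}A^{1/2}\|h\|_\HH,
\]
which proves (\ref{equ:blowup}) for small $c_0$.

Now apply Lemma \ref{lemma:transfer} with $D=d$ and $v_\vartheta=f_0/f_{0,max}$. Put $\eta_n=n^{-\nu/(2\nu+1)}\log^3n$. Since $A\le Cn$, the lemma and (\ref{equ:normal}) give $\|b\|_1\le C\Delta$ and $\|\bar f\|_\HH^2\le C(\Delta+\eta_n)$. By (\ref{equ:blowup}) with $h=\bar f$, either $\Delta\ge c$ or $1\le Cn(\Delta+\eta_n)^d$. The assumption $d>2+1/\nu$ makes both $\eta_n$ and $n^{-1/2}\log^2n$ of smaller order than $n^{-1/d}$. Thus $\inf_\vartheta\|\hat f_\vartheta-f_0\|_P\ge cn^{-1/d}$ with probability at least $1-C/n$. \qed

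\section{Proof of Theorem \ref{theorem:lower}}

Write $x=(x_1,y)$ with $y\in\mathcal Y=[-1,1]^{p-1}$, and $w_j=(w_{j1},w_j')$. Changing the sign of a direction does not change the kernel, so we assume $w_{j1}\ge0$. Let $\mathcal Tu(x)=\int_\X\kappa(x,x')u(x')\,dx'$. By (\ref{equ:normal}), every bounded $u$ satisfies
\begin{equation}
\int_\X f_*u=\int_\X bu+P_n(b\,\mathcal Tu).
\label{equ:duality}
\end{equation}
A gap among the directions yields a function $u$ for which the left side is large while $u$ and $\mathcal Tu$ stay bounded.

\begin{lemma}[A gap in the directions]
\label{lemma:gap}
Let $K$ be a sufficiently large power of two. Let $1\le\Lambda\le K$ and $0<\eta<1$ satisfy $A\le\Lambda K^{2q}$ and $\Lambda\eta^{4q}\le1$. Suppose that each direction is either \emph{near}, meaning $K|w_j'|\le\eta$, or \emph{far}, meaning $K|w_j'|\ge\Lambda$. Then there is a real function $u$ on $\X$ with
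\[
\|u\|_\infty+\|\mathcal Tu\|_\infty\le C,\qquad
\int_\X f_*u\ge\frac{cK^{-s}}{(1+\Lambda\eta^{2(d-1)})\log K}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the transverse factor.} For a function $\varphi$ on $\mathcal Y$, let $\widehat\varphi(\zeta)=\int_{\mathcal Y}e^{-\mathrm i\zeta^Ty}\varphi(y)\,dy$. Put $\theta_j=w_j'/w_{j1}$ when $w_{j1}>0$. A near direction has $w_{j1}\ge1/2$ and $K|\theta_j|\le2\eta$. Define a positive semidefinite operator on complex $L_2(\mathcal Y)$ by
\[
T_K\varphi(y)=\sum_{j\text{ near}}\alpha_je^{\mathrm iK\theta_j^Ty}\,\widehat\varphi(K\theta_j),\qquad
\alpha_j=\frac{2\pi a_j}{w_{j1}}S_{\beta_j}\Bigl(\frac K{w_{j1}}\Bigr).
\]
By (\ref{equ:spectral}), $\sum_j\alpha_j\le CAK^{-2q}\le C\Lambda$.

Let $\psi_0(y)=x_2^{d-1}$, where $x_2$ is the first coordinate of $y$, and set $\varphi=(I+T_K)^{-1}\psi_0$. Both $\varphi$ and $T_K\varphi$ have $L_2$ norm at most $\|\psi_0\|_2$. Every derivative of order $4q$ of $T_K\varphi$ is bounded by $C\Lambda\eta^{4q}\le C$. Taylor's formula and the equivalence of norms on polynomials of degree below $4q$ then bound $T_K\varphi$ in $C^1(\mathcal Y)$. The same holds for $\varphi=\psi_0-T_K\varphi$. One integration by parts gives
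\begin{equation}
|\widehat\varphi(\zeta)|\le C/(1+|\zeta|).
\label{equ:decay}
\end{equation}

Let $\psi_1$ be the Legendre polynomial of degree $d-1$ in $x_2$. It is orthogonal to all polynomials in $y$ of lower degree, so $|\widehat\psi_1(\zeta)|\le C|\zeta|^{d-1}$. By the Cauchy--Schwarz inequality,
\begin{equation}
\int_{\mathcal Y}\psi_0\varphi=\langle\psi_0,(I+T_K)^{-1}\psi_0\rangle\ge\frac{|\langle\psi_0,\psi_1\rangle|^2}{\langle\psi_1,(I+T_K)\psi_1\rangle}\ge\frac c{1+\Lambda\eta^{2(d-1)}} .
\label{equ:pairing}
\end{equation}

\emph{Step 2: the test function.} Fix a real $\chi\in C_c^\infty(-1,1)$ with $\int\chi=1$ and Fourier transform $\widehat\chi$. Let $u_0(x)=e^{\mathrm iKx_1}\chi(x_1)\varphi(y)$ and $u=\operatorname{Re}u_0$. Then $\|u\|_\infty\le C$. Every nonzero number $K\pm2^l$ has modulus at least $K/2$, and $\widehat\chi$ decreases rapidly. Therefore
\[
\int_\X f_*u_0=c_*\Bigl\{\frac{K^{-s}}{2\log_2K}+O(K^{-s-1})\Bigr\}\int_{\mathcal Y}\psi_0\varphi .
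\]
Together with (\ref{equ:pairing}), this gives the lower bound on $\int f_*u$.

\emph{Step 3: the action of the kernel.} By (\ref{equ:spectral}), neuron $j$ contributes to $\mathcal Tu_0(x)$ the amount $a_j$ times
\[
\int_\R S_{\beta_j}(\xi)\,e^{\mathrm i\xi w_j^Tx}\,\widehat\chi(\xi w_{j1}-K)\,\widehat\varphi(\xi w_j')\,d\xi .
\]
The range $|\xi w_{j1}-K|>K/2$ contributes $O(K^{-2q-1})$, because $\int S_{\beta_j}=1$. This range is all of $\R$ if $w_{j1}=0$. Otherwise the rest of the integral equals
\begin{equation}
e^{\mathrm iKx_1}\int_{|\omega|\le K/2}e^{\mathrm i\omega x_1}\widehat\chi(\omega)G_j(K+\omega)\,d\omega,\qquad
G_j(\zeta)=\frac1{w_{j1}}S_{\beta_j}\Bigl(\frac\zeta{w_{j1}}\Bigr)e^{\mathrm i\zeta\theta_j^Ty}\,\widehat\varphi(\zeta\theta_j).
\label{equ:resonant}
\end{equation}

Let $K/2\le\zeta\le3K/2$. For a far direction, $|\zeta\theta_j|\ge\Lambda/2$. Then (\ref{equ:decay}) gives $|G_j(\zeta)|\le Cw_{j1}^{2q-1}K^{-2q}/\Lambda$, so (\ref{equ:resonant}) is $O(K^{-2q}/\Lambda)$. For a near direction, $|\theta_j|\le2/K$ gives $|G_j'(\zeta)|\le CK^{-2q-1}$. By Fourier inversion, (\ref{equ:resonant}) is then $2\pi e^{\mathrm iKx_1}\chi(x_1)G_j(K)+O(K^{-2q-1})$. Summing over the neurons,
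\[
\mathcal Tu_0(x)=e^{\mathrm iKx_1}\chi(x_1)\,T_K\varphi(y)+O\bigl\{AK^{-2q}(K^{-1}+\Lambda^{-1})\bigr\}=O(1).
\]
Since $\kappa$ is real, $\|\mathcal Tu\|_\infty\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:lower}]
By (\ref{equ:condition}), $\mu=\min\{s,\ s+2(d-1)-2q\}$ is positive. Put
\[
\epsilon=\frac\mu{4(q+d-1)}\le\min\Bigl(\frac14,\frac\mu8\Bigr),\qquad m=\lceil4q/\epsilon\rceil .
\]
Let $N$ be the smallest power of two with $N\ge n^{1/(2s+1)}$, so that $N^{-2s}\asymp N/n\asymp r_n$. Let $t_0$ be the largest power of two with $t_0^{m^{D+1}}\le N$. Choose $C_1$ so that $\epsilon m^{-D-1}/(2s+1)\ge2e^{-C_1D}$ for all $D\ge1$. For $D\le(\log\log n)/(2C_1)$, we then have
\begin{equation}
t_0^\epsilon\ge\tfrac12E^2,\qquad\text{where }E=n^{\exp(-C_1D)}\ge e^{\sqrt{\log n}} .
\label{equ:excess}
\end{equation}

Let $t_l=t_0^{m^l}$. The $D+1$ open intervals $(t_l^\epsilon/N,\ t_l^{4q}/N)$, $0\le l\le D$, are disjoint. For each $\vartheta\in\Theta_D$, one of them contains none of the numbers $|w_j'|$. Let $t=t_l$ correspond to such an interval, and set
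\[
K=N/t,\qquad\Lambda=t^{2q(1+\epsilon)},\qquad\eta=t^{-(1-\epsilon)}.
\]
Since $t^{4q}\le N$ and $\epsilon\le1/4$, we have $K\ge N^{3/4}$, $\Lambda\le t^{4q-1}\le K$ and $\Lambda\eta^{4q}\le1$. Every direction is near or far.

If $A\le(Nt_0^\epsilon)^{2q}$, then also $A\le\Lambda K^{2q}$. Lemma \ref{lemma:gap} then gives a function $u$ with
\begin{equation}
\int_\X f_*u\ge\frac{cN^{-s}}{\log n}\min\bigl\{t^s,\ t^{s+2(d-1)-2q-2\epsilon(q+d-1)}\bigr\}\ge\frac{cN^{-s}t_0^{\mu/2}}{\log n}.
\label{equ:signal}
\end{equation}
For these $\vartheta$, let $v_\vartheta=\mathcal Tu/C$ with the constant of that lemma. For all other $\vartheta$, let $v_\vartheta=0$.

Consider the parameter supplied by Lemma \ref{lemma:transfer}. If $A>(Nt_0^\epsilon)^{2q}$, then (\ref{equ:transfer1}) gives $\Delta^2\ge c\,r_nt_0^\epsilon/D$. Otherwise (\ref{equ:duality}), (\ref{equ:signal}) and the lemma give
\[
\frac{cN^{-s}t_0^{\mu/2}}{\log n}\le C\Delta+CD^{1/2}N^{-s}t_0^{\epsilon/2}\log^3n .
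\]
Here $\mu\ge8\epsilon$, and by (\ref{equ:excess}) $t_0$ exceeds every fixed power of $\log n$. So $\Delta^2\ge c\,r_nt_0^\epsilon/D$ holds in this case too. Since $n^{-1}\log^4n=o(r_n)$, we conclude that
\[
\mathcal R^{\min}_{n,D}(f_*)\ge c\,r_nE^2/D\ge r_nE.\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{theorem:upper} and Corollary \ref{corollary:width}}

\subsection{Ridge polynomials on the ball}

Rescale the inputs so that $\B$ is the unit ball. Then $\X$ lies in a ball of radius $\rho_0<1$, and Sobolev norms change by constant factors. In this section $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\B)$.

Let $\mathcal V_k$ be the space of polynomials of degree at most $k$ that are orthogonal to all polynomials of degree below $k$. Let $Z_k$ be the Gegenbauer polynomial $C_k^{p/2}$, and let $U_k$ be its positive multiple with $\|U_k(w^T\cdot)\|=1$ for unit vectors $w$. We use two classical facts \cite{petrushev,dunkl}. First, $U_k(w^T\cdot)\in\mathcal V_k$ and
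\[
\langle U_k(w^T\cdot),U_k(\tilde w^T\cdot)\rangle=Z_k(w^T\tilde w)/Z_k(1),\qquad Z_k(1)=\tbinom{k+p-1}k .
\]
Second, $Z_k(w^T\tilde w)$ is the reproducing kernel of the polynomials of degree at most $k$ that have the parity of $k$, under the uniform probability measure on $\mathbb S^{p-1}$. For such a polynomial $Q$ and $k\ge1$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}
\Bigl|\sum_j\gamma_jQ(w_j)\Bigr|\le Ck^{(p-1)/2}\|Q\|_{L_2(\mathbb S^{p-1})}\Bigl\|\sum_j\gamma_jU_k(w_j^T\cdot)\Bigr\| .
\label{equ:reproducing}
\end{equation}

We also use Bernstein's inequality on the sphere: a polynomial of degree at most $k$ that is bounded by one there has tangential derivatives of order $i$ bounded by $C_ik^i$. It follows by applying the trigonometric inequality to the generators of rotations, which preserve the degree.

The $U_k$ are orthogonal for the weight $(1-t^2)^{(p-1)/2}$. Their $i$th derivatives are orthogonal for the weight $(1-t^2)^{(p-1)/2+i}$, with norms at most $Ck^i$. Hence the restriction of a finite sum $\sum_k\gamma_kU_k$ to $[-\rho_0,\rho_0]$ has an extension $g$ with
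\begin{equation}
\|g\|_{H^q(\R)}^2\le C\sum_k(1+k)^{2q}\gamma_k^2 .
\label{equ:profile}
\end{equation}

The operator $-\operatorname{div}\{(I-xx^T)\nabla\}$ is symmetric on $C^\infty(\overline\B)$ and equals $k(k+p)$ on $\mathcal V_k$. The projections $\Pi_k$ onto $\mathcal V_k$ thus satisfy $\sum_k(1+k)^{2s}\|\Pi_kf\|^2\le C\|f\|_{H^s(\B)}^2$ for even integers $s$, and by interpolation for all $s\ge0$.

Let $f_0\in\mathcal S_d^s$ and $N=n^{1/(2s+1)}$. Choose a $d$-term ridge sum $f$ with $\|f-f_0\|\le N^{-s}$, and from now on let $w_1,\ldots,w_d$ denote its directions. Expanding its profiles in the $U_k$ shows that
\[
f_k=\Pi_kf=\sum_{j=1}^d\gamma_{jk}U_k(w_j^T\cdot).
\]
The bound on the projections of $f_0$ gives
\begin{equation}
\sum_{k\le N}(1+k)^{2s}\|f_k\|^2\le C,\qquad\Bigl\|f_0-\sum_{k\le N'}f_k\Bigr\|\le C(N')^{-s}\quad(1\le N'\le N).
\label{equ:coefficients}
\end{equation}

A union bound on the sphere gives a unit vector $w_0$ with $|w_0^Tw_j|\ge c$ for all $j$, where $c$ depends only on $p$ and $d$. We choose the signs of the $w_j$ so that $w_0^Tw_j\ge c$. In the chart
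\[
w(\theta)=\frac{w_0+\theta}{|w_0+\theta|},\qquad\theta\in w_0^\perp\cong\R^{p-1},
\]
we then have $w_j=w(\theta_j)$ with $|\theta_j|\le R_0$, where $R_0$ depends only on $p$ and $d$.

\subsection{Moving the directions to a lattice}

The coefficients $\gamma_{jk}$ can be arbitrarily large, but their sums against smooth functions of the direction cannot. The next lemma is in the spirit of stability bounds for sparse superresolution \cite{donoho}.

\begin{lemma}
\label{lemma:sparse}
There are $k_0$ and $C$, depending only on $p$ and $d$, such that for $k>k_0$ and every smooth $F$ on $\R^{p-1}$,
\[
\Bigl|\sum_{j=1}^d\gamma_{jk}F(\theta_j)\Bigr|\le C\|f_k\|\max_{0\le i\le d-1}k^{-i}\sup_{|\theta|\le R_0+1}|\nabla^iF(\theta)| .
\]
\end{lemma}

\begin{proof}
We need a simple form of Kergin interpolation \cite{kergin}. Given a function $H$ and $m$ points $z_1,\ldots,z_m$ in the ball $|z|\le2$ of $\R^p$, some polynomial of degree below $m$ agrees with $H$ at these points and has coefficients at most $C\|H\|_{C^{m-1}}$. To see this, write
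\[
H(z)=H(z_1)+\sum_{a=1}^p(z-z_1)_aH_a(z),\qquad H_a(z)=\int_0^1\partial_aH(z_1+t(z-z_1))\,dt,
\]
and interpolate each $H_a$ at the other $m-1$ points by induction.

Normalize the maximum in the lemma to one, and regard $F$ as a function of $w$. Fix a smooth $\zeta$ supported in the open unit ball of $\R^p$ with $\zeta(0)=1$, and let $\zeta_i(w)=\zeta(k(w-w_i))$. At each $w_j$, we have $F=\sum_{i=1}^dF\zeta_i\prod_{i'<i}(1-\zeta_{i'})$. It suffices to treat the $i$th term, which we call $G$ and extend by zero to the sphere. In the coordinate $z=k(w-w_i)$, it is supported in $|z|<1$ and has bounded tangential derivatives up to order $d-1$.

Let $J=2d+p$ and $m=\lfloor k/(2J)\rfloor$. With $\alpha$ the angle between $w$ and $w_i$, define
\[
\Phi(w)=\Bigl\{\frac{\sin(m\alpha/2)}{m\sin(\alpha/2)}\Bigr\}^{2J}.
\]
This is a polynomial in $w^Tw_i$ of degree at most $k/2$. On the sphere, $0\le\Phi\le C(1+|z|)^{-2J}$, and $\Phi\ge c$ where $|z|\le1$. By Bernstein's inequality, its tangential derivatives of each fixed order are bounded in the coordinate $z$.

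Consider the $z$-coordinates of the $2d$ points $\pm w_j$. Call such a point $\tilde z$ outer if $|\tilde z|>2$, and inner otherwise. Since $|w_i+w_j|\ge w_0^T(w_i+w_j)\ge2c$, every $-w_j$ is outer when $k_0$ is large. Let
\[
\Omega(z)=\prod_{\tilde z\text{ outer}}\bigl(1-z^T\tilde z/|\tilde z|^2\bigr).
\]
Then $\Omega$ vanishes at the outer points, has bounded coefficients and degree at most $2d$, and is at least $2^{-2d}$ on $|z|\le1$.

Define $H=G/(\Phi\Omega)$ on the support of $G$ and $H=0$ elsewhere on the sphere. Extend $H$ to be constant along rays from the center of the sphere. For large $k_0$, it has bounded $C^{d-1}$ norm on $|z|\le2$. Let $Q_1(z)$ interpolate $H$ as above at the inner points, of which there are at most $d$.

The polynomial $Q_0=\Phi\,\Omega\,Q_1$ in $w$ satisfies $Q_0(w_j)=G(w_j)$ and $Q_0(-w_j)=0$ for all $j$. Its degree is at most $k/2+3d\le k$. On the sphere, $|Q_0(w)|\le C(1+k|w-w_i|)^{3d-2J}$, so its $L_2$ norm there is at most $Ck^{-(p-1)/2}$. Apply (\ref{equ:reproducing}) to $Q(w)=Q_0(w)+(-1)^kQ_0(-w)$.
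\end{proof}

\begin{lemma}
\label{lemma:lattice}
Fix an integer $r\ge d$. For each $0<\delta\le1$, there is a set $\mathcal W_\delta$ of at most $C$ unit vectors with the following property. For every $k_0<k\le1/\delta$, there is $f_k^\delta=\sum_{w\in\mathcal W_\delta}\gamma^\delta_{wk}U_k(w^T\cdot)$ such that
\[
|\gamma^\delta_{wk}|\le C(k\delta)^{-(d-1)}\|f_k\|,\qquad\|f_k-f_k^\delta\|\le C(k\delta)^{r-d+1}\|f_k\| .
\]
The constant $C$ depends only on $p$, $d$ and $r$.
\end{lemma}

\begin{proof}
Take $\zeta\in C_c^\infty(\R^{p-1})$ whose integer translates sum to one. Let $L_a$ be the tensor Lagrange polynomials for the nodes $a\in\{0,\ldots,r-1\}^{p-1}$, and put $\Psi(\theta)=\sum_a\zeta(\theta+a)L_a(\theta+a)$. The quasi-interpolation operator
\[
I_\delta F(\theta)=\sum_{z\in\delta\mathbb Z^{p-1}}F(z)\,\Psi\{(\theta-z)/\delta\}
\]
combines local Lagrange interpolants by a partition of unity, so it reproduces polynomials of degree below $r$. Subtracting the Taylor polynomial of $F$ at $\theta$ gives
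\begin{equation}
|\nabla^i(F-I_\delta F)(\theta)|\le C\delta^{r-i}\sup_{|\theta'-\theta|\le C\delta}|\nabla^rF(\theta')|,\qquad i<r.
\label{equ:quasi}
\end{equation}

Let $\mathcal W_\delta$ consist of the vectors $w(z)$, $z\in\delta\mathbb Z^{p-1}$, for which $\Psi\{(\theta_j-z)/\delta\}\ne0$ for some $j$. There are at most $C$ of them. Set
\[
\gamma^\delta_{w(z),k}=\sum_j\gamma_{jk}\Psi\{(\theta_j-z)/\delta\}.
\]
Lemma \ref{lemma:sparse} gives the bound on these coefficients.

For $\|h\|=1$, let $F(\theta)=\langle U_k(w(\theta)^T\cdot),h\rangle$. As a function of $w$, this is a polynomial of degree at most $k$ bounded by one on the sphere. Hence $|\nabla^rF|\le Ck^r$ on any fixed bounded set. Moreover,
\[
\langle f_k-f_k^\delta,h\rangle=\sum_j\gamma_{jk}(F-I_\delta F)(\theta_j).
\]
Lemma \ref{lemma:sparse} and (\ref{equ:quasi}) bound this by $C(k\delta)^{r-d+1}\|f_k\|$.
\end{proof}

\subsection{Construction of the network}

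\begin{proof}[Proof of Theorem \ref{theorem:upper}]
Put
\[
\epsilon=\frac{q-s}{2(d-1)}\in\Bigl(0,\frac14\Bigr],\qquad\varrho=\frac{1-\epsilon/2}{1-\epsilon}>1,\qquad r=d-1+\lceil2s/\epsilon\rceil,\qquad t_l=N^{\varrho^{-l}}\quad(l\ge0).
\]
Let $L\ge1$ be an integer with $t_L\ge2$, to be chosen at the end. Since $t_l\ge2^{\varrho^{L-l}}$, for every fixed $a>0$ we have
\begin{equation}
\sum_{l=1}^Lt_l^{-a}\le C_a .
\label{equ:summable}
\end{equation}

\emph{Step 1: the neurons.} Powers of linear forms span the polynomials. Hence there is a fixed finite set of directions such that every polynomial of degree at most $k_0$ is a sum of ridge polynomials in these directions, with profiles depending linearly on the polynomial. These directions form group $0$, and each receives $a_j=c_0N^{2q}$.

For $1\le l\le L$, group $l$ consists of the directions $\mathcal W_{\delta_l}$, where
\[
\delta_l=t_l^{1-\epsilon/2}/N=t_{l-1}^{1-\epsilon}/N .
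\]
Each of them receives $a_j=c_0N^{2q}t_l^{-(q-s)}$. All inverse ranges equal $\beta_{\min}$.

Every group has at most $m_0$ neurons, for a constant $m_0$. Since $s\ge\nu$, we have $N^{2q}\le n$. By (\ref{equ:summable}), a small fixed $c_0$ ensures $1\le A\le n$, so the parameter is admissible. The same inequality gives
\begin{equation}
\sum_ja_j^{1/(2q)}\le CN .
\label{equ:dimension}
\end{equation}

\emph{Step 2: the approximant.} For $k_0<k\le N/t_L$, let $t=N/k$, and let $l=l(k)$ be the index with $t_l\le t<t_{l-1}$. The two formulas for $\delta_l$ give $t^{-\epsilon}\le k\delta_l\le t^{-\epsilon/2}$. By Lemma \ref{lemma:lattice},
\begin{equation}
(\gamma^{\delta_l}_{wk})^2\le Ct^{q-s}\|f_k\|^2,\qquad\|f_k-f_k^{\delta_l}\|^2\le Ct^{-2s}\|f_k\|^2 .
\label{equ:level}
\end{equation}
Define
\[
h=\sum_{k\le k_0}f_k+\sum_{k_0<k\le N/t_L}f_k^{\delta_{l(k)}}.
\]
The errors $f_k-f_k^{\delta_{l(k)}}\in\mathcal V_k$ are orthogonal. Thus (\ref{equ:coefficients}) and (\ref{equ:level}) give
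\[
\|h-f_0\|_P^2\le C(N/t_L)^{-2s}+CN^{-2s}\sum_{k\le N}k^{2s}\|f_k\|^2\le CN^{-2s}t_L^{2s}.
\]

We bound $\|h\|_\HH^2$ by (\ref{equ:norm}) and (\ref{equ:profile}). Group $0$ contributes at most $CN^{-2q}$. By (\ref{equ:level}), a degree $k>k_0$ contributes at most
\[
C\,\frac{k^{2q}t^{q-s}\|f_k\|^2}{N^{2q}t_l^{-(q-s)}}=Ct^{-q-s}t_l^{q-s}\|f_k\|^2\le Ct^{-2s}\|f_k\|^2 .
\]
Hence $\|h\|_\HH^2\le CN^{-2s}$. Lemma \ref{lemma:oracle} and (\ref{equ:dimension}) now give, for $D\ge m_0(L+1)$,
\[
\mathcal R^{\rm PM}_{n,D}(f_0)\le C(N^{-2s}t_L^{2s}+N/n)\le Cr_nt_L^{2s},
\]
where $C$ does not depend on $L$ or $f_0$.

\emph{Step 3: the number of groups.} Let $D\ge D_0=2m_0$, and let $L_*$ be the largest integer with $t_{L_*}\ge2$. Take $L=\min(\lfloor D/m_0\rfloor-1,L_*)$. If $L=L_*$, then $t_L<2^\varrho$. Otherwise $L\ge D/(3m_0)$, and
\[
t_L^{2s}\le n^{\varrho^{-L}}\le n^{\exp(-c_2D)},\qquad c_2=\frac{\log\varrho}{3m_0}.\qedhere
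\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{corollary:width}]
If $D_n\le(\log\log n)/(2C_1)$, Theorem \ref{theorem:lower} bounds the risk below by $r_ne^{\sqrt{\log n}}$. This proves the first part.

In the second part, $n^{\exp(-c_2D_n)}\le e$, so Theorem \ref{theorem:upper} gives the oracle bound. For an exact minimizer of the validation loss, and any width $D$ bounded by a fixed power of $n$, Theorem 4.1 of \cite{gu} states that
\[
\E\|\hat f_{\hat\vartheta}-f_0\|_P^2\le C\Bigl\{\mathcal R^{\rm PM}_{n,D}(f_0)+\frac{D(p+1)\log n}{n_V}\Bigr\}+O(n^{-2})
\]
for all $f_0$ with $\|f_0\|_{\infty,\X}\le f_{0,max}$. At $D=D_n$, the last two terms are $o(r_n)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{chentuo} G. Chen and R. Tuo. Projection pursuit Gaussian process regression. arXiv:2004.00667.
\bibitem{chen} H. Chen. Estimation of a projection-pursuit type regression model. \emph{Annals of Statistics}, 19, 1991.
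\bibitem{desilva} V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM Journal on Matrix Analysis and Applications}, 30, 2008.
\bibitem{delbridge} I. A. Delbridge, D. S. Bindel, and A. G. Wilson. Randomly projected additive Gaussian processes for regression. \emph{ICML}, 2020. arXiv:1912.12834.
\bibitem{diaconis} P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. \emph{SIAM Journal on Scientific and Statistical Computing}, 5, 1984.
\bibitem{donoho} D. L. Donoho. Superresolution via sparsity constraints. \emph{SIAM Journal on Mathematical Analysis}, 23, 1992.
\bibitem{dunkl} C. F. Dunkl and Y. Xu. \emph{Orthogonal Polynomials of Several Variables}. Cambridge University Press, second edition, 2014.
\bibitem{fischer} S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{Journal of Machine Learning Research}, 21, 2020.
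\bibitem{friedman} J. H. Friedman and W. Stuetzle. Projection pursuit regression. \emph{Journal of the American Statistical Association}, 76, 1981.
\bibitem{gilboa} E. Gilboa, Y. Saat\c{c}i, and J. P. Cunningham. Scaling multidimensional inference for structured Gaussian processes. arXiv:1209.4120.
\bibitem{giordano} M. Giordano, K. Ray, and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. \emph{NeurIPS}, 2022.
\bibitem{gu} M. Gu. GNet: A scalable and flexible Gaussian process network with nonparametric neurons. arXiv:2607.10735, 2026.
\bibitem{gyorfi} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{kergin} P. Kergin. A natural interpolation of $C^K$ functions. \emph{Journal of Approximation Theory}, 29, 1980.
\bibitem{li} Y. Li, H. Zhang, and Q. Lin. On the saturation effect of kernel ridge regression. arXiv:2405.09362.
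\bibitem{minsker} S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statistics and Probability Letters}, 127, 2017.
\bibitem{perchet} V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 44, 2016.
\bibitem{petersen} P. Petersen, M. Raslan, and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. arXiv:1806.08459.
\bibitem{petrushev} P. P. Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM Journal on Mathematical Analysis}, 30, 1998.
\bibitem{stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10, 1982.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
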